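# The Cost of Removing One Feedback Vertex from a Simple Stochastic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stopping simple stochastic game with one feedback vertex, the value can be found up to $\varepsilon$ by solving about $\log(1/\varepsilon)$ acyclic games. We ask whether a single small acyclic game can have the same value up to $\varepsilon$, whatever the values of the sinks. For a game of size $n$ with fair coins and one feedback vertex, we construct such a game of size $O(n^4\varepsilon^{-1}\log^3(n/\varepsilon))$. The exponent of $1/\varepsilon$ is optimal. For every $\alpha>0$ there are such games, and errors $\varepsilon\le 2^{-n^{\Omega(1)}}$, for which size $\varepsilon^{-1+\alpha}$ is necessary, even if the acyclic game has two players and arbitrary real probabilities. Exact equivalence can require size $2^{n^{1/40}}$, whereas linear size and biased coins suffice when the cycles are disjoint. The proof also gives an explicit exponential separation between monotone real circuits and monotone Boolean circuits.

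**keywords: stochastic games · feedback vertex set · monotone circuits**

## Introduction

In a *simple stochastic game* (SSG), introduced by Condon [5], two players and a fair coin move a token along the arcs of a graph. When the token reaches a sink, player MIN pays the value of that sink to player MAX. If the graph is acyclic, one backward pass computes all the values.

Auger, Coucheney and Strozecki [2] studied games that are close to acyclic. One of their tools is a *dichotomy method*, which eliminates a feedback vertex by turning it into a sink and searching for the value of this sink by bisection. A recent preprint of OpenAI [13] solves all SSGs in polynomial time (see also [8]). The distance to acyclicity is therefore no longer needed for tractability, but it may still measure what a game can *express*.

Regard the values of the sinks as variables, so that a game computes a function of them. The dichotomy method eliminates a feedback vertex by means of an algorithm. Can it be eliminated by means of a *game*? In other words, is there a small acyclic game that computes the same function, exactly or up to $\varepsilon$? Such a game could replace the original inside any larger game, up to that error at its output, and it would amount to a dynamic program that is independent of the payoffs. Simply unrolling the cycles can take exponentially many copies, since the token may return that often.

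The known lower bound methods do not seem to answer this question. Extension complexity bounds the size of monotone networks with maxima and sums [11], but these are convex and model only one player. An acyclic game with two players is a monotone real circuit, and strong lower bounds are known for such circuits [14, 10, 9]. However, in a stopping game, whether the feedback vertex has value at least $t$ is decided by one small acyclic game. So we need an argument that works against acyclic games and *fails* against monotone real circuits.

Monotone real circuits are known to be stronger than monotone Boolean circuits, by the counting argument of Rosenbloom [17]. Counting is of no use here, since our games have short descriptions. An explicit separation is known for formulas [6], and we know of none in the literature for circuits. Large weights alone do not give one, because weighted threshold functions have small monotone Boolean circuits [4].

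### Our contribution

In Section 2 we observe that the almost acyclic games of [2], whose cycles are disjoint, have exact acyclic equivalents of linear size with biased coins (Theorem 2).

In Section 3 we remove one feedback vertex from any SSG with fair coins. The result is an acyclic SSG of size $O(n^4\varepsilon^{-1}\log^3(n/\varepsilon))$ with error $\varepsilon$ (Theorem 3).

Section 4 contains the main result: no bound $n^{O(1)}\varepsilon^{-1+\alpha}$ is possible, even if the acyclic game may use arbitrary real probabilities (Theorem 5). The logarithmic cost of the dichotomy is thus out of reach of games. Exact equivalence can require size $2^{n^{1/40}}$. If the original game may use extremely biased coins, so can error $1/8$ (Theorem 6). All our hard games use both players, and we have not optimized the constant $1/40$. The separation of circuit classes is Corollary 1.

The lower bound uses Razborov's approximation method [16], in Pudlák's form for real gates [14]. It also uses the pointer gadgets of lifting theorems [15, 9] and spread families [1, 12]. Its layered graph with hidden successors is modelled on Thapen's width lower bound for resolution [18]. The new ingredient is a *shifting* step. Its error is small for gates that do not amplify differences, and this is what distinguishes acyclic games from general real circuits.

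## 1 Definitions and standard results

**Definition 1 (Game).** A *game* is a finite directed graph whose vertices are MAX vertices, MIN vertices, average vertices and sinks. Sinks are the vertices without outgoing arcs. An average vertex has two outgoing arcs, taken with real probabilities $p$ and $1-p$. The game is an *SSG* if $p=1/2$ at every average vertex. A sink carries either a constant in $[0,1]$ or one of the variables $z_1,\dots,z_d$. The *size* of a game is its number of arcs.

Given $z\in[0,1]^d$, MAX receives the value of the sink that is reached, or $0$ if the play is infinite. We write $\mathrm{Val}_G(x;z)$ for the value of the vertex $x$. A game is *stopping* if a sink is reached almost surely under all strategies. A *feedback vertex* is a vertex lying on every cycle.

**Theorem 1 (Optimality conditions, see [5]).** *Both players have optimal positional strategies. The value of a MAX, MIN or average vertex is respectively the maximum, minimum or weighted mean of the values of its successors. The values form the least nonnegative solution of these equations, and the only solution if the game is stopping.*

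**Definition 2 (Equivalence).** A game $H$ is *$\varepsilon$-equivalent to $G$ at $x$* if it has a vertex $x'$ with
$$|\mathrm{Val}_H(x';z)-\mathrm{Val}_G(x;z)|\le\varepsilon\qquad\text{for all } z\in[0,1]^d .$$
It is *$\varepsilon$-equivalent to $G$* if this holds at every vertex of $G$.

Every game has a $0$-equivalent acyclic game of exponential size: MAX announces a positional strategy, MIN announces one, and a lottery selects the sink. Biased coins are needed for this, because an SSG with cycles can reach a sink with probability $1/3$. Our lower bounds therefore allow them.

Maxima, minima and means are nondecreasing, are $1$-Lipschitz for the maximum norm, and commute with increasing affine maps. Hence the same holds for the value of an acyclic game as a function of all its sinks.

A *caterpillar* is a chain of $h$ fair average vertices, each with one arc leaving the chain. It computes $\sum_{i\le h}2^{-i}y_i+2^{-h}y_{h+1}$ from vertices of values $y_1,\dots,y_{h+1}$.

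## 2 Almost acyclic SSGs

Following [2], an SSG is *almost acyclic* if every strongly connected component is a single vertex or a single cycle.

**Theorem 2.** *An almost acyclic SSG of size $n$ has a $0$-equivalent acyclic game of size $O(n)$, with rational probabilities.*

*Proof.* We treat the components in reverse topological order. Let $x$ lie on a cycle whose exits have been treated. Opening the cycle at $x$ gives an acyclic game whose value is a function $f(t)$ of the value $t$ received on returning to $x$. The value of $x$ is the least fixed point of $f$ in $[0,1]$.

The function $f$ is a composition of maps $\max(t,y)$, $\min(t,y)$ and $(t+y)/2$. By induction, $f(t)=\mathrm{median}(l,\,at+b,\,u)$ for some $0\le l\le u\le1$, where $at+b$ is the composition of the averaging maps alone.

If $a<1$, put $t_0=b/(1-a)$. This is a fixed rational convex combination of the exits of the average vertices. If $a=1$, put $t_0=0$. In both cases the least fixed point is $\mathrm{median}(l,t_0,u)=f(t_0)$.

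So a lottery for $t_0$ and one copy of the opened cycle give the value of $x$. A second copy gives the values of the other vertices. ∎

## 3 Removing a feedback vertex

Let $G$ be an SSG of size $n\ge2$ with a feedback vertex $r$, and let $0<\varepsilon\le1/2$. We may assume that all non-sink vertices have outdegree two, and that there are at most $n$ of them.

### 3.1 Roots

Put $\beta=\varepsilon2^{-n-1}$. Let $G_\beta$ be the stopping game in which each return to $r$ is diverted to a sink of value $0$ with probability $\beta$.

Fix positional strategies. In $G$, let $e$ be the probability of going from $r$ to a sink without returning to $r$. If $e=0$, the payoff from $r$ is $0$ in both games. Otherwise $e\ge2^{-n}$, and the two payoffs differ by at most $\beta/e$. So the values of $r$ in $G$ and $G_\beta$ differ by at most $\varepsilon/2$.

Redirect the arcs entering $r$ to a new sink $\circ$. We call the resulting acyclic game the *cut game*. Give $\circ$ the value $(1-\beta)t$, and let $t+g_u(t)$ be the value of the vertex $u$.

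At a sink of value $y$ we have $g_u(t)=y-t$, and $g_\circ(t)=\beta(0-t)$. The other $g_u$ are obtained from these by maxima, minima and means. Thus $g_u$ is continuous and piecewise linear on $[0,1]$, with pieces $\gamma(y-t)$ where $\beta\le\gamma\le1$ and $0\le y\le1$.

A nonzero nonnegative combination $a$ of the functions $g_u$ therefore has a unique root $T(a)\in[0,1]$. The value of $r$ in $G_\beta$ is $T(g_r)$.

**Lemma 1.** *Let $a,b$ be such combinations.*

1. *$T(a+b)$ lies between $T(a)$ and $T(b)$, and $\rho\mapsto T(a+\rho b)$ is monotone on $[0,\infty)$.*
2. *$|T(a+\rho b)-T(a+\rho' b)|\le|\ln(\rho/\rho')|$ for $\rho,\rho'>0$.*
3. *$|T(g_u+\rho g_w)-T(g_u+\rho' g_w)|\le|\rho-\rho'|/\beta$ for $\rho,\rho'\ge0$.*

*Proof.* The first claim of (1) holds because $a$ and $b$ are decreasing. It shows that increasing $\rho$ moves the root towards $T(b)$, which is the second claim.

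While the root stays in pieces $\gamma(y-t)$ of $a$ and $\gamma'(y'-t)$ of $b$, it equals $(\gamma y+\rho\gamma'y')/(\gamma+\rho\gamma')$. The derivative of this expression in $\rho$ has absolute value at most $\min(1/\rho,\gamma'/\gamma)$. Integrating gives (2) and (3). ∎

We will use games with only MAX and MIN vertices to combine monotone sequences.

**Lemma 2.** *There is such an acyclic game, of size $O((I+J)\log^2(I+J))$, that computes all the numbers*
$$c_s=\max_{i+j=s}\min(x_i,y_j),\qquad 0\le s\le I+J,$$
*whenever each of the sequences $x_0,\dots,x_I$ and $y_0,\dots,y_J$ is nondecreasing or nonincreasing.*

*Proof.* Let $d_s$ be the minimum of $x_0$, $y_0$ and the $s$-th largest of $x_1,\dots,x_I,y_1,\dots,y_J$. For $s=0$ the last term is omitted.

Suppose $d_s\ge\tau$. The indices of the terms that are at least $\tau$ then form initial segments $[0,i^*]$ and $[0,j^*]$ with $i^*+j^*\ge s$, so $c_s\ge\tau$. Hence $d_s\le c_s$. Equality holds when both sequences are nonincreasing.

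Reversing both sequences gives a number $d'_s\le c_s$, with equality when both are nondecreasing. If the directions differ, the maximum defining $c_s$ is attained at the least or the greatest admissible $i$.

So $c_s$ is the maximum of $d_s$, $d'_s$ and those two extreme terms. Batcher's sorting network [3] provides all the order statistics within the stated size. ∎

### 3.2 Following two vertices at once

The construction approximates the roots
$$T_{u,w}(\rho)=T(g_u+\rho g_w)=T_{w,u}(1/\rho)$$
for all pairs of vertices of the cut game. Put
$$\eta=\frac{\varepsilon}{16(n+1)},\qquad q=1+\eta,\qquad \mathcal R=\{q^i:|i|\le K\},$$
where $K$ is the least integer with $q^{-K}\le\eta\beta$. Then $K=O(n^2\varepsilon^{-1}\log(n/\varepsilon))$.

By Lemma 1, every $\rho\ge0$ can be replaced by an element of $\mathcal R$ so that $T_{u,w}(\rho)$ changes by at most $\eta$. The replacement does not depend on $u$, $w$ or $z$.

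The next lemma reduces three vertices to two.

**Lemma 3.** *Let $u$ be an average vertex with successors $v,v'$, and let $w$ be any vertex. There is an acyclic game of size $O(K\log^2K)$, with only MAX and MIN vertices and independent of $z$, that computes all the $T_{u,w}(\rho)$, $\rho\in\mathcal R$, up to $3\eta$. Its inputs are values of $T_{v,w}$, $T_{v',w}$, $T_{v,v'}$ and their reversed pairs at fixed arguments.*

*Proof.* Write $a=g_v$, $b=g_{v'}$, $c=g_w$ and $\varrho=2\rho$. We want $t=T(a+b+\varrho c)$.

The three numbers $a(t)$, $b(t)$, $\varrho c(t)$ sum to zero. The one of largest absolute value can therefore be divided into two parts of its own sign, which cancel the other two. For each of the three possibilities we define candidates that are always at most $t+3\eta$. When that possibility occurs, one of its candidates is at least $t-\eta$. The output is the maximum of all the candidates.

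*Dividing $c$.* Let $2^e\le\varrho<2^{e+1}$ and $h=\eta2^e$. Put
$$x_i=T(a+ihc),\qquad y_j=T(b+jhc),\qquad 0\le i,j\le\lceil2/\eta\rceil .$$
The candidates are the numbers $c_s$ of Lemma 2 with $|sh-\varrho|\le2h$. By Lemma 1, $c_s\le T(a+b+shc)\le t+3\eta$.

Suppose that $|\varrho c(t)|$ is the largest of the three. Then $T(a+\rho_1c)=T(b+\rho_2c)=t$ for some $\rho_1,\rho_2\ge0$ with sum $\varrho$. By monotonicity, one of the two roundings $i$ of $\rho_1/h$ has $x_i\ge t$. Likewise one rounding $j$ of $\rho_2/h$ has $y_j\ge t$. Then $c_{i+j}$ is a candidate, and it is at least $t$.

We use Lemma 2 once for each $e$, and there are $O(\eta K)$ values of $e$.

*Dividing $a$.* Put
$$x_i=T\big(b+(1-q^{-i})a\big),\quad 0\le i\le3K,\qquad\qquad y_j=T(c+q^ja),\quad |j|\le3K .$$
The candidates are the numbers $\max_{i+j=s}\min(x_i,y_j)$ with $\varrho q^s\in[q^{-2},q^2]$. For such $i$ and $j$,
$$\min(x_i,y_j)\le T(b+\varrho c+\mu a),\qquad \mu=1+q^{-i}(\varrho q^{i+j}-1)\in[q^{-2},q^2].$$
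So each candidate is at most $t+2\eta$.

Suppose that $|a(t)|$ is the largest of the three. Then $T(b+(1-p)a)=T(c+(p/\varrho)a)=t$ for some $p\in[0,1]$. If $p<\eta\beta\min(1,\varrho)$, raise $p$ to this value. By Lemma 1(3), both roots change by at most $\eta$.

Now $p$ and $p/\varrho$ lie within the ranges of $q^{-i}$ and $q^j$. By monotonicity we can round them to neighbouring grid points with $x_i,y_j\ge t-\eta$. This gives $\varrho q^{i+j}\in[q^{-2},q^2]$, as required. One use of Lemma 2 serves all values of $\rho$.

*Dividing $b$* is symmetric. ∎

**Theorem 3.** *An SSG of size $n\ge2$ with a feedback vertex has, for every $0<\varepsilon\le1/2$, an $\varepsilon$-equivalent acyclic SSG of size $O(n^4\varepsilon^{-1}\log^3(n/\varepsilon))$.*

*Proof.* We build a vertex approximating $T_{u,w}(\rho)$ for each pair $u,w$ and each $\rho\in\mathcal R$. The height of a vertex is the length of a longest path leaving it in the cut game. The *rank* of a pair is twice the larger of the two heights, plus one if the heights are equal. We proceed by increasing rank, and by symmetry we assume that $u$ is at least as high as $w$.

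- If both vertices are sinks, $T_{u,w}(\rho)$ is a fixed convex combination of two sink values, where $\circ$ counts as the constant $0$. A caterpillar of size $O(\log(1/\eta))$ computes it up to $\eta$.
- If $u$ is a MAX or MIN vertex with successors $v,v'$, then $T_{u,w}(\rho)$ is the maximum or minimum of $T_{v,w}(\rho)$ and $T_{v',w}(\rho)$.
- If $u$ is an average vertex, we apply Lemma 3. Each input is replaced by the vertex already built for the corresponding element of $\mathcal R$.

All the pairs used on the right have smaller rank. Since acyclic games are $1$-Lipschitz, each rank adds at most $4\eta$ to the error. Ranks are at most $2n+1$, so $T_{r,r}(1)=T(g_r)$ is computed up to $\varepsilon/2$. The value of $r$ in $G$ is thus computed up to $\varepsilon$.

For the other vertices, we add a copy of the cut game in which $\circ$ is replaced by this last vertex. The total size is $O(n^2K\log^2K)$. ∎

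## 4 A matching lower bound

We first describe a Boolean function and prove that it is hard for circuits that cannot amplify differences. We then show that one feedback vertex provides the missing amplification.

**Definition 3.** A *Lipschitz circuit* has Boolean inputs, real constants and gates of fan-in two. Each gate applies a function $\mathbb R^2\to\mathbb R$ that is nondecreasing and $1$-Lipschitz for the maximum norm. The size of the circuit is its number of gates.

Fix an integer $C\ge9$, and let $k$ be a power of two that is large enough in terms of $C$. We write $[j]=\{1,\dots,j\}$ and put
$$\Gamma=k^C,\qquad N=\Gamma^k=2^\lambda,\qquad m=k^7\Gamma,\qquad L=k+2,\qquad M=k^2 .$$
In particular, $M\ge\max(4k,\lambda+2)$.

### 4.1 A game with binary weights

The *sites* are the elements of $[L]\times[M]$. The first coordinate of a site is its *layer*, and the *origin* is $o=(1,1)$. A *position* is a pair $(u,p)$ consisting of a site and a *pointer* $p\in[m]$. Consider the following deterministic game.

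1. MAX chooses a pointer $p$, collects a weight $W_0(p)$, and moves to $(o,p)$.
2. At $(u,p)$, with $u$ outside the last layer, MIN chooses a site $v$ of the next layer. Then MAX chooses a pointer $p'$, collects a weight $W(u,p,v,p')$, and moves to $(v,p')$.
3. At $(u,p)$, with $u$ in the last layer, MAX collects a weight $W(u,p)$ and the play ends.

Each weight is an integer in $[0,4N-1]$, written with $\lambda+2$ bits. Let $X$ be the vector of all these bits, and let $\mathrm{val}(X)$ be the total weight that MAX can guarantee. There are $O(k^5m^2)$ weights, hence $O(k^{2C+21})$ bits.

A *positive input* $x$ assigns a pair $(p_u,a_u)\in[m]\times[N]$ to every site. It sets
$$W_0(p_o)=2N-a_o,\qquad W(u,p_u,v,p_v)=2N+a_u-a_v,\qquad W(u,p_u)=a_u,$$
and it sets all other weights to $0$. If MAX always chooses the pointers $p_u$, the sum telescopes. So $\mathrm{val}(x)\ge2NL$.

A *negative input* $y$ assigns to every position an *entry* $(b(u,p),\nu(u,p))\in[2N]\times[M]$. Outside the last layer, the *successor* of $(u,p)$ is the site of the next layer with second coordinate $\nu(u,p)$. In the last layer we put
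$$c(u,p)=\max\big(0,\ 2^i\lfloor b(u,p)/2^i\rfloor-1\big),\qquad i=\nu(u,p)-1 .$$
Thus $c(u,p)<b(u,p)$. The input sets
$$W_0(p)=2N-b(o,p),\qquad W(u,p,v,p')=2N+b(u,p)-b(v,p'),\qquad W(u,p)=c(u,p),$$
where the middle formula applies when $v$ is the successor of $(u,p)$. All other weights are set to $4N-1$. If MIN always chooses the successor, the sum telescopes again. So $\mathrm{val}(y)\le2NL-1$.

We write $a\preceq c$ if every binary digit of $a$ is at most the corresponding digit of $c$. Suppose $a<b(u,p)$, and let $i$ be the highest digit at which these numbers differ. Then
$$\nu(u,p)=i+1\quad\text{implies}\quad a\preceq c(u,p). \tag{1}$$
Indeed, $c(u,p)$ then consists of the common prefix, followed by a zero and then by ones.

Random positive and negative inputs are always uniform.

### 4.2 Cores

A *core* $\pi$ assigns pairs $(p_u,a_u)\in[m]\times[N]$ to the sites of some set $D$, its *domain*. Its size is $|\pi|=|D|$. A positive input is a core of full domain.

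Given a negative input $y$, the *gap* of a site $u\in D$ is $d_u=b(u,p_u)-a_u$. The successor of $u$ means the successor of $(u,p_u)$.

**Definition 4.** A core is *good* for $y$ if the following hold.

- (G1) All gaps lie in $[0,N]$, and $d_o=0$ if $o\in D$.
- (G2) Distinct sites of $D$ outside the last layer have distinct successors. If $v\in D$ is the successor of $u\in D$, then $d_u=d_v$.
- (G3) $a_u\preceq c(u,p_u)$ for every $u\in D$ in the last layer.

It is *safe* if, in addition, every site of $D$ in layer $L-1$ has a positive gap.

Restrictions of good cores are good. By (G3), sites in the last layer have positive gaps.

For $P\subseteq D$ and an integer $t\ge1$, the *shift* $\pi^{P,t}$ is obtained by subtracting $t$ from $a_u$ for every $u\in P$. It is defined when the resulting numbers remain in $[N]$.

**Lemma 4.** *Let $\pi$ be good for $y$, with $|\pi|\le k$. There is a set $P\subseteq D$ such that every defined shift $\pi^{P,t}$ is safe for $y$.*

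*Proof.* Since $L-1>k$, some layer $\ell\le L-1$ contains no site of $D$. Let $P$ be the set of sites of $D$ that have gap zero and lie in a layer beyond $\ell$.

This set contains neither the origin nor a site of the last layer. If a site and its successor are both in $D$, they have equal gaps and lie on the same side of layer $\ell$. So either both belong to $P$ or neither does.

A shift changes the gaps on $P$ to $t\le N$, and hence preserves goodness. Afterwards, all gaps beyond layer $\ell$ are positive. ∎

**Lemma 5.** *Let $\pi$ be safe for $y$, and let $J$ be a set of sites disjoint from $D$ with $|D|+|J|\le2k$. There are injective maps $e_u:[N]\to[2N]\times[M]$, for $u\in J$, with the following properties. They depend only on $\pi$, on $J$, and on the entries of $y$ at the sites of $D$. If a core $\zeta=(p_u,a_u)_{u\in J}$ is such that $y$ has the entry $e_u(a_u)$ at $(u,p_u)$ for every $u\in J$, then $\pi\cup\zeta$ is good for $y$.*

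*Proof.* Choose a target gap $d_u$ for each $u\in J$ as follows. If $u$ is the successor of a site of $D$, that site is unique and we copy its gap. If $u=o$, we take $0$. Otherwise we take $1$. Since $\pi$ is safe, the targets in the last layer are positive. The first component of $e_u(a)$ is $a+d_u\in[2N]$, so $e_u$ is injective.

In the last layer, the second component is chosen according to (1). In the other layers, we choose it so that the sites of $J$ receive distinct successors, which lie outside $D\cup J$ and differ from the successors of the sites of $D$. This is possible because $M\ge4k$. Conditions (G1)–(G3) follow. ∎

Applying Lemma 5 to the empty core shows that every fixed core $\zeta$ of size at most $k$ satisfies
$$\Pr_y[\zeta\text{ is good for }y]\ge(2NM)^{-k}\ge N^{-2k}. \tag{2}$$

A nonempty set $Z$ of cores with a common domain $J$ is *spread* if every core $\kappa$ with domain included in $J$ is contained in at most a fraction $(\Gamma/(mN))^{|\kappa|}$ of the members of $Z$. The set consisting of the empty core is spread.

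**Lemma 6.** *Let $\pi$ be a core with domain $D$. Let $Z$ be spread, with domain $J$ disjoint from $D$ and $|D|+|J|\le2k$. The probability that $\pi$ is safe for $y$, while no core $\pi\cup\zeta$ with $\zeta\in Z$ is good for $y$, is at most $2^{-k^3}$.*

*Proof.* Condition on the entries at the sites of $D$. We may assume that $\pi$ is safe, and we take the maps $e_u$ of Lemma 5.

Give each position an independent uniform colour among $k^3$ colours. Say that $\zeta$ is *matched in colour $j$* if each of its positions $(u,p_u)$ has colour $j$ and entry $e_u(a_u)$. A given position has a given colour and entry with probability $1/E$, where $E=2NMk^3$.

Let $Y$ be $E^{|J|}$ times the fraction of $Z$ that is matched in colour $j$. Then $\mathbb E\,Y=1$. For $\zeta,\zeta'\in Z$, the probability that both are matched is $E^{-2|J|}\prod_{u\in J}f_u$, where

- $f_u=E$ if $\zeta_u=\zeta'_u$;
- $f_u=1$ if the two pointers differ;
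- $f_u=0$ otherwise, by injectivity of $e_u$.

Taking $\zeta,\zeta'$ independent and uniform in $Z$, we get
$$\mathbb E\,Y^2\le\sum_{I\subseteq J}E^{|I|}\Pr[\zeta_I=\zeta'_I]\le\Big(1+\frac{E\Gamma}{mN}\Big)^{|J|}\le\Big(1+\frac2{k^2}\Big)^{2k}\le2 .$$
By the Cauchy–Schwarz inequality, colour $j$ gives no match with probability at most $1/2$.

We now use a standard fact on negative association [7]. Suppose that $0/1$ variables form independent groups, each containing exactly one $1$. Then, for decreasing events depending on disjoint sets of these variables, the probability of the intersection is at most the product of the probabilities.

We apply this fact to the indicators of the pairs (entry, colour), grouped by position. The probability that no colour gives a match is at most $2^{-k^3}$. ∎

### 4.3 Approximating a circuit

Let $F$ be a Lipschitz circuit. We subtract from each gate and each constant its value on the all-zero input. After this normalization, every gate applies a nondecreasing $1$-Lipschitz function $[0,1]^2\to[0,1]$.

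To each input, constant or gate $g$ we attach a function $\chi_g$ from the cores of size at most $k$ to $[0,1]$. For any such function $\chi$ and any core $\xi$, we write
$$\hat\chi(\xi)=\max\{\chi(\pi):\pi\subseteq\xi,\ |\pi|\le k\}.$$

For a constant we take $\chi_g=0$. An input bit belongs to a weight that involves one or two positions. We put $\chi_g(\pi)=1$ if $\pi$ contains these positions and the formula for positive inputs sets the bit to $1$. Otherwise we put $\chi_g(\pi)=0$.

For a gate $g=\omega(g_1,g_2)$ there are three steps.

1. *Combination.* Put $\psi_g(\xi)=\omega(\hat\chi_{g_1}(\xi),\hat\chi_{g_2}(\xi))$ for every core $\xi$.
2. *Plucking.* For $|\pi|\le k$, put
$$\varphi_g(\pi)=\max_Z\ \min_{\zeta\in Z}\ \psi_g(\pi\cup\zeta),$$
where $Z$ ranges over the spread sets allowed for $\pi$ in Lemma 6. Fix a set $Z_{g,\pi}$ attaining the maximum.
3. *Shifting.* Put
$$\chi_g(\pi)=\min_{P\subseteq D}\ \max_{t\ge1}\ \varphi_g(\pi^{P,t}).$$
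The maximum is over the defined shifts, and it is $0$ if there are none.

The next two lemmas compare $\chi_g$ with $g$ on negative and on positive inputs.

**Lemma 7.** *Suppose that $F$ has at most $N$ gates. Except with probability less than $N^{-2k}$, a negative input $y$ satisfies $\chi_g(\pi)\le g(y)$ for every $g$ and every core $\pi$ of size at most $k$ that is good for $y$.*

*Proof.* There are at most $(LMmN+1)^k\le N^{2k}$ cores of size at most $k$. So the event of Lemma 6 occurs for some pair $(\pi,Z_{g,\pi})$ with probability at most $N^{2k+1}2^{-k^3}$. This is less than $N^{-2k}$ for large $k$. We assume that none of these events occurs, and argue by induction on $g$.

The claim is clear for constants. Let $g$ be an input bit, and let $\pi$ be good with $\chi_g(\pi)=1$. There are three cases.

- For a weight $W_0(p)$, the core and $y$ give the same number, because $d_o=0$.
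- For a weight $W(u,p,v,p')$, either $y$ sets all the bits to $1$, or $v$ is the successor of $u$. In the latter case the two numbers agree, because $d_u=d_v$.
- For a weight $W(u,p)$, we use (G3).

In all cases $g(y)=1$.

Now let $g$ be a gate. Goodness is preserved under restriction, so the induction hypothesis gives $\psi_g(\xi)\le g(y)$ for every good $\xi$. A safe core $\pi$ has a good extension by a member of $Z_{g,\pi}$, so $\varphi_g(\pi)\le g(y)$ for every safe $\pi$. By Lemma 4, $\chi_g(\pi)\le g(y)$ for every good $\pi$. ∎

**Lemma 8.** *For every gate $g$ and a random positive input $x$,*
$$\mathbb E\,\big(\psi_g(x)-\hat\chi_g(x)\big)^+\le 2k^{8k}/N .$$

*Proof.* We drop the index $g$. There are at most $k^{4j}$ sets of at most $j$ sites.

*Loss in plucking.* Fix a domain $D$ with $|D|\le2k$. Let $B$ be the set of cores $\xi$ with domain $D$ such that $\hat\varphi(\xi)<\psi(\xi)$. We claim that $B$ has density at most $\Gamma^{-k}=1/N$.

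Suppose not. For a core $\pi$ with domain included in $D$, let $\mu(\pi)$ be the density of $B$ among the extensions of $\pi$ to $D$. Choose $\pi$ maximizing $\mu(\pi)\Gamma^{-|\pi|}$. Comparison with the empty core gives $|\pi|<k$.

Let $Z$ be the set of cores $\zeta$ on the remaining sites of $D$ such that $\pi\cup\zeta\in B$. The fraction of $Z$ that contains a core $\kappa$ is
$$\frac{\mu(\pi\cup\kappa)}{\mu(\pi)}\,(mN)^{-|\kappa|}\le\Big(\frac{\Gamma}{mN}\Big)^{|\kappa|}.$$
So $Z$ is spread. If $\zeta\in Z$ minimizes $\psi(\pi\cup\zeta)$, then $\varphi(\pi)\ge\psi(\pi\cup\zeta)$. This contradicts $\pi\cup\zeta\in B$ and proves the claim.

By the definition of $\psi$, some $\xi\subseteq x$ of size at most $2k$ has $\psi(\xi)=\psi(x)$. A union bound over the domains gives
$$\mathbb E\,(\psi(x)-\hat\varphi(x))^+\le k^{8k}/N .$$

*Loss in shifting.* Fix a domain $D$ with $|D|\le k$ and a set $P\subseteq D$. The empty set causes no loss, so assume $P\neq\emptyset$.

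Shifts along $P$ partition the cores with domain $D$ into lines. The lowest core of a line has $a_u=1$ for some $u\in P$. So the number of lines is at most $k/N$ times the number of cores.

Going up a line, the quantity
$$\Big(\varphi(\pi)-\max_{t\ge1}\varphi(\pi^{P,t})\Big)^+$$
is the increase of the running maximum of $\varphi$. Its sum over the line is at most $1$, because $\varphi$ takes values in $[0,1]$. Its mean over all cores with domain $D$ is thus at most $k/N$. Summing over $D$ and $P$ gives
$$\mathbb E\,(\hat\varphi(x)-\hat\chi(x))^+\le k^{4k}\,2^k\,k/N\le k^{8k}/N .$$
Adding the two losses proves the lemma. ∎

**Theorem 4.** *Let $F$ be a Lipschitz circuit such that $F(x)\ge F(y)+\frac12$ for every positive input $x$ and every negative input $y$. Then $F$ has at least $N/(4k^{8k})$ gates.*

*Proof.* Suppose that it has fewer. On positive inputs, $\hat\chi_g=g$ for input bits and constants. For a gate, the Lipschitz property gives
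$$g(x)-\hat\chi_g(x)\le\max_{i=1,2}\big(g_i(x)-\hat\chi_{g_i}(x)\big)^++\big(\psi_g(x)-\hat\chi_g(x)\big)^+ .$$
By induction in topological order, $F(x)-\hat\chi_F(x)$ is at most the sum of the last term over all gates. By Lemma 8, the expectation of this sum is less than $1/2$.

Hence there are a positive input $x$ and a core $\pi$ of size at most $k$ with $\chi_F(\pi)>F(x)-\frac12$. By (2) and Lemma 7, some negative input $y$ satisfies $F(y)\ge\chi_F(\pi)$. This contradicts the hypothesis on $F$. ∎

A *monotone real circuit* is defined as in Definition 3, without the Lipschitz condition.

**Corollary 1.** *For infinitely many $d$, there is an explicit Boolean function of $d$ variables that has monotone real circuits of size $O(d)$ and requires monotone Boolean circuits of size at least $2^{d^{1/40}}$.*

*Proof.* Take $C=9$ and the function "$\mathrm{val}(X)\ge2NL$". It has $d\le k^{40}$ variables. Backward induction computes it with $O(d)$ gates of the forms $2a+b$, $a+b$, $\max$ and $\min$, followed by one threshold.

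AND and OR are the Lipschitz gates $\min$ and $\max$. So Theorem 4 gives the lower bound $k^k/4\ge2^k$. ∎

### 4.4 One feedback vertex amplifies

The weighted game is easily turned into an acyclic SSG, but this SSG separates positive from negative inputs only by an exponentially small margin. The next lemma uses one feedback vertex to keep most of this margin when the inputs themselves are exponentially close.

**Lemma 9.** *Let $A$ be an acyclic SSG of size $s$, with variable sinks $X_1,\dots,X_d$ and a constant sink $0$, and let $A(X)$ be the value of its initial vertex. Let $\delta=2^{-h}$ and $0\le\theta_0<\theta_1\le1$. For Boolean $X$, put $z(X)_i=\theta_0+(\theta_1-\theta_0)X_i$. There is a stopping SSG $G$ of size $O(s+d+h)$, with a feedback vertex $r$, such that for all Boolean $X$:*

- *if $A(X)\ge\theta_1$, then $\mathrm{Val}_G(r;z(X))\ge\theta_1-\delta$;*
- *if $A(X)\le\theta_0$, then $\mathrm{Val}_G(r;z(X))\le\theta_0+\delta$.*

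*Proof.* Let $r$ be the initial vertex of $A$. Add two caterpillars, $\mathit{lo}$ and $\mathit{hi}$, which return to $r$ with probability $1-\delta$. Otherwise they lead to new sinks of values $0$ and $1$ respectively. Replace the sink $0$ of $A$ by $\mathit{lo}$, and replace each sink $X_i$ by $\max(\mathit{lo},\min(z_i,\mathit{hi}))$. The resulting game is stopping, and all its cycles contain $r$.

Let $v$ be the value of $r$. The vertex that replaces $X_i$ has value $(1-\delta)v+\delta\xi_i$, where
$$\xi_i=\mathrm{median}\Big(0,\ v+\frac{z_i-v}{\delta},\ 1\Big).$$
Therefore $v=(1-\delta)v+\delta A(\xi)$, that is, $v=A(\xi)$.

If $v<\theta_1-\delta$, then $\xi_i=1$ whenever $X_i=1$, so $A(X)\le A(\xi)<\theta_1$. If $v>\theta_0+\delta$, then $\xi_i=0$ whenever $X_i=0$, so $A(X)\ge A(\xi)>\theta_0$. ∎

**Theorem 5.** *For every $\alpha>0$ there is $c>0$ with the following property. For infinitely many $n$, there are a stopping SSG $G$ of size $n$, with a feedback vertex $r$, and a number $0<\varepsilon\le2^{-n^c}$, such that every acyclic game that is $\varepsilon$-equivalent to $G$ at $r$ has size at least $\varepsilon^{-1+\alpha}$.*

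*Moreover, for infinitely many $n$, there is a stopping SSG of size $n$ with a feedback vertex whose $0$-equivalent acyclic games all have size at least $2^{n^{1/40}}$.*

*In both statements the acyclic game may have arbitrary real probabilities.*

*Proof.* We first write the weighted game as an acyclic SSG. When $j$ weights remain to be collected, their total is represented with the factor $2^{-j}/(4N)$. To collect the next weight $W$, a fair coin chooses between the rest of the game and a caterpillar of value $2^{-(j-1)}W/(4N)$. The exits of this caterpillar are the bits of $W$ and the sink $0$. When no weight remains, the rest of the game is the sink $0$.

A play collects $L+1$ weights, so $A(X)=\mathrm{val}(X)/(2^{L+3}N)$. Apply Lemma 9 with
$$\theta_1=\frac{2NL}{2^{L+3}N},\qquad \theta_0=\frac{2NL-1}{2^{L+3}N},\qquad \delta=\varepsilon=\frac{\theta_1-\theta_0}{8}=\frac{2^{-k-8}}{N}.$$
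The resulting game $G$ has size $n=O(k^{2C+21})$. So $n\le k^{2C+22}$ for large $k$, and $\varepsilon\le2^{-n^c}$ with $c=1/(2C+22)$.

Let $H$ be an acyclic game that is $\varepsilon$-equivalent to $G$ at $r$. Substitute $z=z(X)$, and apply the map $t\mapsto(t-\theta_0)/(\theta_1-\theta_0)$ to the values of all the vertices of $H$. Split each maximum and minimum into binary ones. We obtain a Lipschitz circuit $F$ with inputs $X$, and it has no more gates than $H$ has arcs.

For positive $x$ and negative $y$,
$$F(x)-F(y)\ge1-\frac{2\delta+2\varepsilon}{\theta_1-\theta_0}=\frac12 .$$
By Theorem 4, the size of $H$ is at least
$$\frac{N}{4k^{8k}}\ge\varepsilon^{-1}k^{-9k}=\varepsilon^{-1}N^{-9/C}\ge\varepsilon^{-1+9/C}.$$
The first statement follows by taking $C\ge9/\alpha$. For the second, take $C=9$. Then $n\le k^{40}$, and the lower bound is $k^k/4\ge2^k$. ∎

By Theorem 3, a superpolynomial lower bound for SSGs with a feedback vertex requires a superpolynomially small error. This is no longer true when the original game has biased coins.

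**Theorem 6.** *For infinitely many $n$, there is a stopping game $G$ of size $n$ with a feedback vertex $r$ such that every acyclic game that is $\frac18$-equivalent to $G$ at $r$ has size at least $2^{n^{1/40}}$. Some probabilities of $G$ are doubly exponentially small in a power of $n$.*

*Proof.* Take $C=9$. In the weighted game, we replace the collection of a weight by the following procedure, carried out for each of its digits $i=0,\dots,\lambda+1$ in turn. MAX either *claims* the digit or *pays* $2^i$.

- After a claim, MIN either lets the play continue or moves to the variable sink of that digit.
- After a payment of $2^i$, the play continues with probability $256^{-2^i}$, and otherwise returns to $r$.

A completed play ends in a sink of value $1$. Put $Q=(L+1)(4N-1)-2NL$. The vertex $r$ leads to a sink of value $0$ with probability $p=256^{-Q}/16$, and otherwise starts the weighted game. This game is stopping, has $r$ as a feedback vertex, and has size at most $k^{40}$.

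On a positive input, MAX follows her pointers and claims exactly the digits equal to $1$. She pays at most $Q$ in total. So each round reaches a sink of value $1$ with probability at least $16p(1-p)\ge15p$, and a sink of value $0$ with probability $p$. The value is at least $15/16$.

On a negative input, MIN follows the successors and moves to a variable sink exactly after a false claim. To reach a sink of value $1$, MAX must pay at least $Q+1$. Each round then does so with probability at most $p/16$, and the value is at most $1/17$.

Since $\frac{15}{16}-\frac1{17}-\frac28>\frac12$, Theorem 4 applies. ∎
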